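\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\GL}{GL}
\newcommand{\Sp}{Sp}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\He}{\operatorname{He}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{Mutual information of Young diagrams\\ for general linear and symplectic groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A uniformly random $2n\times k$ zero-one matrix can be fed to two insertion
algorithms. The dual RSK algorithm returns a Young diagram $\nu$ for skew Howe
$\GL_{2n}\times\GL_k$ duality, and Proctor's algorithm returns a diagram
$\lambda$ for $\Sp_{2n}\times\Sp_{2k}$ duality. We ask how much one diagram
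reveals about the other when both come from the same matrix.

We prove that, as $n,k\to\infty$ at arbitrary relative rates, the mutual
information of $\nu$ and $\lambda$ converges to
$1-\frac12\sum_{j\ge1}\log_2(1-2^{1-2j})\approx1.627$ bits. The density of the
joint law with respect to the product of the marginals converges to a parity
factor times a product of Mehler kernels. As a consequence, the restriction of
either diagram to a window of length $o(\sqrt{nk})$ is asymptotically
independent, in total variation, of the whole other diagram. The proof rests on
an exact expansion of the density in determinants of Krawtchouk polynomials and
on a bound for its coefficients that is uniform over all degrees.
\end{abstract}

\tableofcontents

\section*{Introduction}

Take a $2n\times k$ matrix of independent fair bits and read it as a word in the
alphabet $1<\bar1<\dots<n<\bar n$. Schensted insertion of this word is the dual
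RSK algorithm \cite{Knuth}, and it produces a Young diagram $\nu$ in the
$2n\times k$ rectangle. Berele insertion \cite{Berele} follows the same bumping
rule but sometimes cancels a pair of letters $i,\bar i$. Applied to the same
word it is Proctor's algorithm \cite{Proctor}, and it produces a diagram
$\lambda$ in the $n\times k$ rectangle. The laws of $\nu$ and $\lambda$ are the
measures attached to the skew Howe dualities for $\GL_{2n}\times\GL_k$ and
$\Sp_{2n}\times\Sp_{2k}$.

Each law is well understood when $n$ and $k$ grow proportionally. The first is
the Krawtchouk ensemble, whose fluctuations are described in
\cite{GTW,Johansson,BNNS}. The symplectic limit shape was found in \cite{NPS}.
Nazarov and Selemenchuk \cite{NS} obtained the discrete sine kernel in the bulk
of $\lambda$ and used Proctor's algorithm to sample the diagram. With Nikitin
\cite{NNS} they added the Airy, discrete Hermite and hard-wall limits. These
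results concern one diagram at a time. On the combinatorial side, Sundaram
\cite{Sundaram} showed that the Schensted tableau of a word determines its Berele
tableau, and Watanabe \cite{Watanabe} interpreted Berele insertion through a
quantum analogue of the restriction from $\GL_{2n}$ to $\Sp_{2n}$.

The two algorithms are presented side by side in \cite{NS}, which suggests
running them on \emph{the same matrix}. How much does one shape then tell about
the other? We have not found this question in the literature. Let $\PP$ be the
joint law of $(\nu,\lambda)$, let $\QQ$ be the product of its marginals, and put
\[
D=\frac{d\PP}{d\QQ},\qquad \mathcal I(\nu;\lambda)=\EE_\QQ[D\log_2D].
\]
Although one tableau is a function of the other, the two shapes share fewer than
two bits in the limit.

\begin{thm}[Mutual Information]\label{thm:info}
As $\min(n,k)\to\infty$, with no condition on the ratio $n/k$,
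\[
\mathcal I(\nu;\lambda)\to1-\frac12\sum_{j\ge1}\log_2\bigl(1-2^{1-2j}\bigr)
\approx1.627,\qquad
\EE_\QQ D^2\to2\prod_{j\ge1}\frac1{1-2^{1-2j}}.
\]
\end{thm}

One bit is easy to see: the sign $\sigma=(-1)^{|\nu|-|\lambda|}$ equals $1$ under
$\PP$, because letters cancel in pairs. To locate the rest, introduce the
particle coordinates
\begin{equation}\label{eq:coords}
x_i=\nu_i+2n-i-\tfrac{2n+k-1}2\quad(i\le2n),\qquad
a_i=\lambda_i+n-i+1\quad(i\le n).
\end{equation}
With $T_m(\cos\theta)=\cos m\theta$, let $\xi_m$ and $\eta_j$ be obtained by
subtracting the means from
\[
\frac2{\sqrt m}\sum_{i=1}^{2n}T_m\Bigl(\frac{x_i}{\sqrt{2nk}}\Bigr)
\qquad\text{and}\qquad
\frac2{\sqrt j}\sum_{i=1}^{n}T_{2j}\Bigl(\frac{a_i}{2\sqrt{nk}}\Bigr),
\]
respectively. Let $\He_r$ be the monic Hermite polynomials for the standard
normal law. The Mehler kernel
$\mathcal M_\rho(x,y)=\sum_r\rho^r\He_r(x)\He_r(y)/r!$ is the density of a
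standard normal pair with correlation $\rho$ with respect to an independent pair.
Set
\[
\rho_j=2^{1/2-j},\qquad
D_L(\xi,\eta)=\sum_{r_1+2r_2+\dots\le L}\ \prod_{j\ge1}
\frac{\rho_j^{r_j}}{r_j!}\He_{r_j}(\xi_{2j})\He_{r_j}(\eta_j).
\]

\begin{thm}[Mehler Kernel Limit]\label{thm:density}
Let $\min(n,k)\to\infty$. Then
\begin{equation}\label{eq:L2}
\lim_{L\to\infty}\ \limsup_{n,k}\
\bigl\|D-(1+\sigma)D_L(\xi,\eta)\bigr\|_{L^2(\QQ)}=0.
\end{equation}
Under $\QQ$ the variable $D$ converges in law, together with its second moment, to
\[
D^\infty=(1+\sigma^\infty)\prod_{j\ge1}
\mathcal M_{\rho_j}(\xi^\infty_{2j},\eta^\infty_j),
\]
where the fair sign $\sigma^\infty$ and the standard normal variables
$\xi^\infty_m,\eta^\infty_j$ are independent. Under $\PP$ the finite-dimensional
distributions of $(\xi,\eta)$ converge to those of a centered Gaussian family with
unit variances. Its only nonzero correlations are $\rho_j$, between $\xi_{2j}$
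and $\eta_j$.
\end{thm}

Since \eqref{eq:L2} controls the whole joint law, it also applies to statistics
that a central limit theorem does not see. Call two random objects
\emph{asymptotically independent} if the total variation distance between their
joint law and the product of their laws tends to zero. A \emph{window} is a set
$I\subset\mathbb R$, depending on $n,k$, that is a union of a bounded number of
intervals. Write $\lambda|_I=\{a_i\}\cap I$ and $\nu|_I=\{x_i\}\cap I$.

\begin{thm}[Local Independence]\label{thm:local}
Let $\min(n,k)\to\infty$ and let $I$ be a window.
\begin{enumerate}
\item If $I\cap[0,2\sqrt{nk}]$ has length $o(\sqrt{nk})$, then $\lambda|_I$ and
$\nu$ are asymptotically independent.
\item If $I\cap[-\sqrt{2nk},\sqrt{2nk}]$ has length $o(\sqrt{nk})$, then $\nu|_I$
and $\lambda$ are asymptotically independent.
\item For fixed $s$, the vector $(\lambda_1,\dots,\lambda_s)$ is asymptotically
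independent of $\nu$, and $(\nu_1,\dots,\nu_s)$ is asymptotically independent of
$\lambda$.
\end{enumerate}
\end{thm}

The scale $o(\sqrt{nk})$ in the first part is optimal (Remark~\ref{rem:sharp}).
The theorem shows that the four local limits of \cite{NNS}, in the regimes where
they are proved, also hold for the conditional law of $\lambda$ given the entire
diagram $\nu$, in probability over $\nu$. This conditional law describes a random
irreducible component of $V_{\GL_{2n}}(\nu)$ restricted to $\Sp_{2n}$.

Several ideas in the proofs are borrowed. Expanding a joint density in
orthonormal bases of the marginals goes back to Lancaster \cite{Lancaster}.
Following a restriction through normalized characters is the method of Bufetov
and Gorin \cite{BG}. Multivariate Krawtchouk polynomials and their connection
with the Cayley transform appear in \cite{Shibukawa}. The central limit theorems
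for $\xi$ alone and for $\eta$ alone are instances of the recurrence-coefficient
method of Breuer and Duits \cite{BD}. Likelihood ratios that are asymptotically
functions of countably many simple statistics are familiar from random regular
graphs \cite{Janson} and from the broken sample problem \cite{BH}. The closest
results on pairs of spectra that we know are the correlated Gaussian free fields
of \cite{BB} and the independence of local statistics of correlated random
matrices in \cite{Kolupaiev}. They treat other models, and they compare global
statistics with global ones or local statistics with local ones. The new
ingredients here are the exact formula of Proposition~\ref{prop:exact} and the
uniform bound of Proposition~\ref{prop:tail}.

Section~\ref{sec:joint} identifies the joint law. Section~\ref{sec:poly} expands
its density in orthogonal polynomials, and Section~\ref{sec:asympt} contains the
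asymptotic analysis of this expansion. The three theorems are proved in
Section~\ref{sec:limit}. Open questions are listed in the Conclusion, and an
elementary inequality for Young diagrams is proved in the Appendix.

\section{Two random diagrams from one matrix}\label{sec:joint}

We write $k^n$ for the rectangle with $n$ rows of length $k$, $\mu'$ for the
transpose of $\mu$, and $\bar\mu$ for its complement in the ambient rectangle,
rotated by $\pi$. The box in row $i$ and column $m$ has content $c=m-i$. The
irreducible characters of $\GL_{2n}$ and $\Sp_{2n}$ are $s_\nu$ and
$sp_\lambda$. Standard facts on symmetric functions can be found in
\cite{Macdonald}. The branching multiplicities $m_{\nu\lambda}$ are defined by
\begin{equation}\label{eq:branch}
s_\nu(z_1,z_1^{-1},\dots,z_n,z_n^{-1})
=\sum_\lambda m_{\nu\lambda}\,sp_\lambda(z_1,\dots,z_n).
\end{equation}

Label the rows of a $2n\times k$ zero-one matrix $X$ by $1,\bar1,\dots,n,\bar n$.
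Go through the columns from left to right, and in each column list the labels of
the ones in decreasing order. This is the word of $X$. In \cite[Section~1]{NS}
the same word is encoded by an $n\times2k$ matrix, whose $r$-th pair of entries
in row $i$ is $(X_{\bar i,r},\,1-X_{i,r})$. We use three known facts.
\begin{itemize}
\item Schensted row insertion gives a bijection $X\mapsto(P^{\GL},Q^{\GL})$ onto
pairs of semistandard tableaux of shapes $\nu\subset k^{2n}$ and $\nu'$. Their
weights are the row sums and the column sums of $X$ \cite{Knuth}.
\item Berele insertion gives a bijection $X\mapsto(P^{\Sp},Q^{\Sp})$ onto pairs of
King tableaux for $\Sp_{2n}$ and $\Sp_{2k}$, of shapes $\lambda\subset k^n$ and
$\bar\lambda'$. The difference $\#i-\#\bar i$ is the same in the word and in
$P^{\Sp}$. The $r$-th column sum of $X$ equals $n-\#r+\#\bar r$, with the letters
counted in $Q^{\Sp}$. See \cite{Proctor} and the description in
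\cite[Section~1]{NS}.
\item Knuth equivalent words have the same Berele insertion tableau
\cite[Theorem~11.2]{Sundaram}; see also \cite[Section~3.4]{KM}. Thus
$P^{\Sp}=\mathcal B(P^{\GL})$ for a map $\mathcal B$ from semistandard tableaux to
King tableaux.
\end{itemize}

\begin{lemma}\label{lem:joint}
The joint law of the two shapes is
\begin{equation}\label{eq:joint}
\PP(\nu,\lambda)=2^{-2nk}s_{\nu'}(1^k)\,m_{\nu\lambda}\,sp_\lambda(1^n)
=\PP(\nu)\,\frac{m_{\nu\lambda}\,sp_\lambda(1^n)}{s_\nu(1^{2n})}.
\end{equation}
\end{lemma}

\begin{proof}
For a King tableau $S$, let $N_\nu(S)$ be the number of tableaux of shape $\nu$
in $\mathcal B^{-1}(S)$. By the first bijection, the generating function of the
column sums of the matrices with $P^{\Sp}=S$ is
$\sum_\nu N_\nu(S)s_{\nu'}(y_1,\dots,y_k)$. By the second bijection it depends
only on the shape of $S$. Schur polynomials are linearly independent, so each
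$N_\nu(S)$ depends only on the shape $\lambda$ of $S$. The map $\mathcal B$
preserves symplectic weights, and $sp_\lambda$ is the generating function of King
tableaux. Comparison with \eqref{eq:branch} gives $N_\nu(S)=m_{\nu\lambda}$. It
remains to count the choices of $S$ and of $Q^{\GL}$.
\end{proof}

\begin{remark}
The proof shows that each pair of tableaux $(Q^{\GL},P^{\Sp})$ has probability
$2^{-2nk}m_{\nu\lambda}$. The density of this pair with respect to the product of
its marginals is therefore $D(\nu,\lambda)$, and Theorem~\ref{thm:info} holds for
these two tableaux as well. Some growth condition is needed in that theorem. For
$n=1$ we have $\lambda_1=\nu_1-\nu_2$, so $\mathcal I(\nu;\lambda)$ is the entropy
of $\lambda$, which is unbounded in $k$.
\end{remark}

\section{An expansion of the joint density in orthogonal polynomials}
\label{sec:poly}

\subsection{Determinants of Krawtchouk functions}

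Let $x=(\varepsilon_1+\dots+\varepsilon_K)/2$, where the $\varepsilon_l$ are
independent fair signs. The elementary symmetric polynomial $e_m(\varepsilon)$ is
the Krawtchouk polynomial of degree $m$ in $x$. The functions
\[
\varphi^K_m(x)=\binom Km^{-1/2}e_m(\varepsilon)\,
\sqrt{2^{-K}\binom K{K/2+x}},\qquad 0\le m\le K,
\]
form an orthonormal basis of $\ell^2\{-K/2,\dots,K/2\}$. The following identities
are immediate from this description:
\begin{gather}
x\varphi^K_m=b_{m+1}\varphi^K_{m+1}+b_m\varphi^K_{m-1},\qquad
b_m=\tfrac12\sqrt{m(K+1-m)},\label{eq:ttr}\\
\varphi^K_m(-x)=(-1)^m\varphi^K_m(x),\qquad
\varphi^K_{K-m}(x)=(-1)^{K/2-x}\varphi^K_m(x),\label{eq:sym}\\
\sum_x\varphi^K_0(x)\varphi^K_m(x)z^x=\binom Km^{1/2}\gamma^Kt^m,\qquad
\gamma=\frac{z^{1/2}+z^{-1/2}}2,\quad t=\frac{z-1}{z+1}.\label{eq:gf}
\end{gather}

Put $K_1=2n+k-1$ and $K_2=2n+2k$. Write $\varphi_m=\varphi_m^{K_1}$ and
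$\psi_m=\sqrt2\,\varphi^{K_2}_{2m+1}$. By \eqref{eq:sym} the functions
$\psi_0,\dots,\psi_{n+k-1}$ form an orthonormal basis of $\ell^2\{1,\dots,n+k\}$.
They are the weighted even symplectic polynomials of \cite{NS}, as observed in
\cite[(3.8)]{NNS}. For $\kappa\subset k^{2n}$ and $\mu\subset k^n$ define, in the
coordinates \eqref{eq:coords},
\[
F_\kappa(\nu)=\det\bigl[\varphi_{\kappa_j+2n-j}(x_i)\bigr]_{i,j=1}^{2n},\qquad
G_\mu(\lambda)=\det\bigl[\psi_{\mu_j+n-j}(a_i)\bigr]_{i,j=1}^{n}.
\]
These are orthonormal bases for the counting measures on diagrams. We call
$\{\kappa_j+2n-j\}$ and $\{\mu_j+n-j\}$ the \emph{index sets} of $\kappa$ and
$\mu$. Define positive numbers $A_\kappa$ and $B_\mu$ by
\[
A_\kappa^2=\prod_{j=1}^{2n}
\frac{\binom{K_1}{\kappa_j+2n-j}}{\binom{K_1}{2n-j}},\qquad
B_\mu^2=\prod_{j=1}^{n}
\frac{\binom{K_2}{2(\mu_j+n-j)+1}}{\binom{K_2}{2(n-j)+1}}.
\]

\begin{lemma}\label{lem:cayley}
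With $t_l,\gamma_l$ related to $z_l$ as in \eqref{eq:gf},
\begin{align}
\sum_\nu F_\varnothing(\nu)F_\kappa(\nu)\frac{s_\nu(z)}{s_\nu(1^{2n})}
&=A_\kappa\,s_\kappa(t_1,\dots,t_{2n})
\prod_{l=1}^{2n}\Bigl(\frac{1+z_l}2\Bigr)^k,\label{eq:cayleyA}\\
\sum_\lambda G_\varnothing(\lambda)G_\mu(\lambda)
\frac{sp_\lambda(z)}{sp_\lambda(1^n)}
&=B_\mu\,s_\mu(t_1^2,\dots,t_n^2)\prod_{l=1}^n\gamma_l^{2k}.\label{eq:cayleyC}
\end{align}
\end{lemma}

\begin{proof}
Let $\Delta$ be the Vandermonde product, and let $\propto$ denote equality up to
a nonzero factor depending only on $n,k$. Weyl's dimension formulas say that
$s_\nu(1^{2n})\propto\Delta(x)$ and $sp_\lambda(1^n)\propto\Delta(a^2)\prod a_i$.
Hence
\[
F_\varnothing(\nu)\propto s_\nu(1^{2n})\prod_i\varphi_0^{K_1}(x_i),\qquad
G_\varnothing(\lambda)\propto sp_\lambda(1^n)\prod_i\varphi_0^{K_2}(a_i).
\]
Since $z-z^{-1}=4t\gamma^2$ and $z+z^{-1}=4\gamma^2-2$, the character formulas
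take the form
\[
s_\nu(z)=\frac{\det[z_l^{x_i+K_1/2}]}{\Delta(z)},\qquad
sp_\lambda(z)\propto
\frac{\det[z_l^{a_i}-z_l^{-a_i}]}{\Delta(\gamma^2)\prod_lt_l\gamma_l^2}.
\]
By the Cauchy--Binet formula and \eqref{eq:gf}, the left sides of
\eqref{eq:cayleyA} and \eqref{eq:cayleyC} are proportional to
\[
A_\kappa s_\kappa(t)\frac{\Delta(t)}{\Delta(z)}
\prod_l\Bigl(\frac{1+z_l}2\Bigr)^{K_1}
\qquad\text{and}\qquad
B_\mu s_\mu(t^2)\frac{\Delta(t^2)}{\Delta(\gamma^2)}\prod_l\gamma_l^{K_2-2}.
\]
From $t=1-2/(1+z)$ and $t^2=1-\gamma^{-2}$ we get
$\Delta(t)/\Delta(z)\propto\prod(1+z_l)^{1-2n}$ and
$\Delta(t^2)/\Delta(\gamma^2)\propto\prod\gamma_l^{2-2n}$. This proves both
identities up to constants independent of $\kappa$ and $\mu$. Taking
$\kappa=\mu=\varnothing$ and all $z_l=1$ shows that the constants equal $1$.
\end{proof}

\subsection{Coefficients of the expansion}

Put $\Phi_\kappa=F_\kappa/F_\varnothing$ and $\Psi_\mu=G_\mu/G_\varnothing$.
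Define integers $d_{\kappa\mu}$ by
\[
s_\kappa(t_1,-t_1,\dots,t_n,-t_n)=\sum_\mu d_{\kappa\mu}\,s_\mu(t_1^2,\dots,t_n^2).
\]
Only diagrams with $2|\mu|=|\kappa|$ occur. They lie in $k^n$, because the left
side has degree at most $2k$ in each $t_l$.

\begin{prop}\label{prop:exact}
The marginals of $\PP$ are $F_\varnothing^2$ and $G_\varnothing^2$. The products
$\Phi_\kappa(\nu)\Psi_\mu(\lambda)$ form an orthonormal basis of $L^2(\QQ)$, and
\begin{equation}\label{eq:exact}
D=\sum_{\kappa,\mu}M_{\kappa\mu}\Phi_\kappa\Psi_\mu,\qquad
M_{\kappa\mu}=\EE_\PP[\Phi_\kappa\Psi_\mu]=d_{\kappa\mu}\frac{A_\kappa}{B_\mu}.
\end{equation}
The term indexed by $(\bar\kappa,\bar\mu)$ is $\sigma$ times the term indexed by
$(\kappa,\mu)$.
\end{prop}

\begin{proof}
Comparing \eqref{eq:cayleyA} for $\kappa=\varnothing$ with the dual Cauchy
identity gives $\PP(\nu)=F_\varnothing(\nu)^2$. Now evaluate \eqref{eq:cayleyA}
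at $(z_1,z_1^{-1},\dots,z_n,z_n^{-1})$. Inverting $z$ changes the sign of $t$,
and $(1+z)(1+z^{-1})/4=\gamma^2$. By \eqref{eq:branch} and \eqref{eq:joint},
\[
\sum_\lambda\Bigl(\sum_\nu\PP(\nu,\lambda)\Phi_\kappa(\nu)\Bigr)
\frac{sp_\lambda(z)}{sp_\lambda(1^n)}
=A_\kappa\sum_\mu d_{\kappa\mu}s_\mu(t^2)\prod_l\gamma_l^{2k}.
\]
Using \eqref{eq:cayleyC} and the linear independence of characters, we obtain
\[
\sum_\nu\PP(\nu,\lambda)\Phi_\kappa(\nu)
=G_\varnothing(\lambda)^2\sum_\mu d_{\kappa\mu}\frac{A_\kappa}{B_\mu}
\Psi_\mu(\lambda).
\]
The case $\kappa=\varnothing$ gives the second marginal, and with it the
orthonormality. The general case gives \eqref{eq:exact}.

Passing to the complement reflects the index set. So \eqref{eq:sym} yields
\begin{equation}\label{eq:complement}
\Phi_{\bar\kappa}=\pm(-1)^{|\nu|}\Phi_\kappa,\qquad
\Psi_{\bar\mu}=\pm(-1)^{|\lambda|}\Psi_\mu,
\end{equation}
with signs independent of $\nu$ and $\lambda$. Thus
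$\Phi_{\bar\kappa}\Psi_{\bar\mu}=\pm\sigma\Phi_\kappa\Psi_\mu$. As $\sigma=1$
under $\PP$, we have $M_{\bar\kappa\bar\mu}=\pm M_{\kappa\mu}$ with the same sign.
\end{proof}

The numbers $d_{\kappa\mu}$ are given by Littlewood's factorization in terms of
the $2$-quotient. In the alternant for $s_\kappa(t,-t)$, replace the rows of
$t_l$ and $-t_l$ by their sum and difference. The result vanishes unless the
index set of $\kappa$ has exactly $n$ odd and $n$ even elements. In that case
write them as $2(\alpha_i+n-i)+1$ and $2(\beta_i+n-i)$, and write
$\kappa\leftrightarrow(\alpha,\beta)$. The determinant splits into two blocks, so
$s_\kappa(t,-t)=\pm s_\alpha(t^2)s_\beta(t^2)$. With $k_1=\lfloor k/2\rfloor$ and
$k_2=\lceil k/2\rceil$ we have
\[
\alpha\subset k_1^{\,n},\qquad\beta\subset k_2^{\,n},\qquad
|\kappa|=2|\alpha|+2|\beta|,\qquad d_{\kappa\mu}=\pm c^\mu_{\alpha\beta},
\]
where $c^\mu_{\alpha\beta}$ is the Littlewood--Richardson coefficient.

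Let $[y\,|\,z]_\mu$ be the product of $(y-c)/(z+c)$ over the boxes of $\mu$. A box
of content $c$ raises one Krawtchouk degree from $m-2$ to $m$. Here
$m=2(n+c)+1$ for $\alpha$ and $\mu$, and $m=2(n+c)$ for $\beta$. Since
$\binom Km/\binom K{m-2}=\frac{(K-m+2)(K-m+1)}{m(m-1)}$, we get
\begin{equation}\label{eq:product}
M_{\kappa\mu}^2=(c^\mu_{\alpha\beta})^2\,
\frac{[k_1|n]_\alpha\,[k_2|n]_\beta}{[k|n]_\mu}\,R^\mu_{\alpha\beta},\qquad
R^\mu_{\alpha\beta}=
\frac{[k_2-\frac12\,|\,n+\frac12]_\alpha\,[k_1+\frac12\,|\,n-\frac12]_\beta}
{[k+\frac12\,|\,n+\frac12]_\mu}.
\end{equation}
For example, take $n=1$, $k=2$ and $\mu=(1)$. Then $M^2_{\kappa\mu}$ equals $1/10$
for $\kappa=(2)$ and $9/10$ for $\kappa=(1,1)$. The sum is $1$, as it must be when
$\lambda$ is a function of $\nu$.

\section{Asymptotics of the expansion}\label{sec:asympt}

From now on, limits are taken as $\min(n,k)\to\infty$.

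\subsection{Terms of bounded degree}

Let $\Lambda$ be the algebra of symmetric functions with the inner product for
which Schur functions are orthonormal. The adjoint of multiplication by the power
sum $p_m$ is $p_m^\perp=m\,\partial/\partial p_m$. For a finitely supported
sequence $r$ of nonnegative integers put
\[
\hat p_r=\prod_m\frac{(p_m/\sqrt m)^{r_m}}{\sqrt{r_m!}},\qquad
H_r(\xi)=\prod_m\frac{\He_{r_m}(\xi_m)}{\sqrt{r_m!}}.
\]
The $\hat p_r$ form an orthonormal basis of $\Lambda$. Let $\pi$ be the algebra
endomorphism of $\Lambda$ with $\pi(p_{2j-1})=0$ and $\pi(p_{2j})=2^{1-j}p_j$. The
last condition can be written as
\begin{equation}\label{eq:pi}
\pi\bigl(p_{2j}/\sqrt{2j}\bigr)=\rho_j\,p_j/\sqrt j.
\end{equation}

\begin{lemma}\label{lem:fixed}
\begin{enumerate}
\item For fixed $\kappa,\mu$ we have
$M_{\kappa\mu}\to\langle\pi s_\kappa,s_\mu\rangle$.
\item For fixed $r$, the expansion of $H_r(\xi)$ in the basis $\Phi_\kappa$
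involves only diagrams of bounded size, and its coefficients converge to
$\langle\hat p_r,s_\kappa\rangle$. The same holds for $H_r(\eta)$ in the basis
$\Psi_\mu$.
\item For fixed $s\in\mathbb Z$, rescale the probability measures
$\varphi_{2n+s}^2$ and $\psi_{n+s}^2$ by $\sqrt{2nk}$ and $2\sqrt{nk}$,
respectively. They converge weakly and in moments to the laws of $\cos\theta$ and
$|\cos\theta|$, with $\theta$ uniform.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) A fixed box of $\alpha$ or $\beta$ contributes a factor $(1+o(1))(k/2n)^2$ to
$A_\kappa^2$. A fixed box of $\mu$ contributes $(1+o(1))(k/n)^2$ to $B_\mu^2$. So
$A_\kappa/B_\mu\to2^{-|\mu|}$ whenever $d_{\kappa\mu}\ne0$. The substitution
$(t,-t)$ sends $p_{2j-1}$ to $0$ and $p_{2j}$ to $2p_j(t^2)$. Hence
$2^{-|\mu|}d_{\kappa\mu}=\langle\pi s_\kappa,s_\mu\rangle$.

(2) Let $J$ be the matrix of multiplication by $x/\sqrt{2nk}$ in the basis
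$\varphi_m$. By \eqref{eq:ttr}, $b_{2n+s}/\sqrt{2nk}\to\frac12$ for each fixed
$s$. Thus the entries of $J$ at bounded distance from position $(2n,2n)$ converge
to those of $(U+U^{-1})/2$, where $U$ is the shift on $\mathbb Z$. The matrix
$2T_m(J)$ has bandwidth $m$, and it converges in the same sense to $U^m+U^{-m}$.

Multiplying $F_\kappa$ by $\sum_i2T_m(x_i/\sqrt{2nk})$ amounts to applying
$2T_m(J)$ to one column of the determinant and summing over the columns. Fix
$\kappa$. An off-diagonal entry contributes only if it moves an index to a vacant
position, and then both positions are at bounded distance from $2n$. In the limit
only moves by $\pm m$ remain, each with the sign of the permutation that reorders
the indices. This is the Murnaghan--Nakayama rule for $(p_m+p_m^\perp)s_\kappa$.
After the mean is subtracted, the diagonal contribution is
\[
\sum_{j\le\ell(\kappa)}
\bigl(2T_m(J)_{\kappa_j+2n-j,\,\kappa_j+2n-j}-2T_m(J)_{2n-j,\,2n-j}\bigr),
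\]
which tends to $0$.

So multiplication by $\xi_m$ changes $|\kappa|$ by at most $m$, and its matrix
converges entrywise to that of $Z_m=(p_m+p_m^\perp)/\sqrt m$ in the Schur basis.
The Hermite recurrence gives $\He_r(y+\partial_y)1=y^r$, and hence
$H_r(Z)1=\hat p_r$. This proves the claim for $\xi$.

For $\eta$ take $K=K_2$ and let $J$ be multiplication by $x/(2\sqrt{nk})$. Its
entries near $(2n,2n)$ have the same limits as before. The matrix $2T_{2j}(J)$
preserves the span of the odd functions. A shift of the Krawtchouk degree by $2j$
is a shift of the index of $\psi$ by $j$, so the same argument applies.

(3) The moments of the first measure, and the even moments of the second, are
diagonal entries of powers of the respective matrices $J$. They converge to the
moments of $\cos\theta$. This gives the claim, since the second measure lives on
the positive half-line.
\end{proof}

\subsection{A uniform bound for all degrees}

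The expansion \eqref{eq:exact} contains diagrams $\kappa$ of all sizes up to
$2nk$, and Lemma~\ref{lem:fixed} says nothing about most of them. By the symmetry
in Proposition~\ref{prop:exact} it is enough to treat $|\kappa|\le nk$.

\begin{prop}\label{prop:tail}
There are an integer $N_0$ and a positive function $\Theta$ on the set of all
partitions, both independent of $n$ and $k$, such that
$\sum_\alpha\Theta(\alpha)<\infty$ and
\[
\sum_\mu M_{\kappa\mu}^2\le\Theta(\alpha)\Theta(\beta)
\]
whenever $\min(n,k)\ge N_0$, $|\kappa|\le nk$ and
$\kappa\leftrightarrow(\alpha,\beta)$.
\end{prop}

\begin{proof}
\emph{Step 1: removing the Littlewood--Richardson coefficients.} The hook-content
formula gives $[l|n]_\alpha=s_{\alpha'}(1^l)/s_\alpha(1^n)$ for integers $l$. So
\eqref{eq:product} can be written as
\[
M_{\kappa\mu}^2=
\frac{c^\mu_{\alpha\beta}\,s_\mu(1^n)}{s_\alpha(1^n)s_\beta(1^n)}\cdot
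\frac{c^{\mu'}_{\alpha'\beta'}\,s_{\alpha'}(1^{k_1})s_{\beta'}(1^{k_2})}
{s_{\mu'}(1^k)}\cdot R^\mu_{\alpha\beta}.
\]
The first factor sums to $1$ over $\mu$. The second is at most $1$, by the
branching rule from $\GL_k$ to $\GL_{k_1}\times\GL_{k_2}$.

Let $\delta=\alpha+\beta$, the sum being taken row by row. Then
$\delta\subset k^n$ and $|\delta|\le nk/2$. If $c^\mu_{\alpha\beta}\ne0$, then
$\delta$ dominates $\mu$. So $\delta$ is reached from $\mu$, inside $k^n$, by
moving boxes to positions of larger content. The ratio
$(n+\frac12+c)/(k+\frac12-c)$ increases with $c$, so
$R^\mu_{\alpha\beta}\le R^\delta_{\alpha\beta}$. Therefore
\begin{equation}\label{eq:step1}
\sum_\mu M_{\kappa\mu}^2\le R^\delta_{\alpha\beta}.
\end{equation}

\emph{Step 2: a product over the boxes of $\delta$.} Fix a row $i$ and put
$y=i-\frac12$ and $u=n-y$. The $s$-th boxes in row $i$ of $\alpha$ and of $\beta$
contribute to $R^\delta_{\alpha\beta}$ the positive factors
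\[
f_s=\frac{y+k_2-s}{u+s}\quad(s\le k_1),\qquad
\tilde f_s=\frac{y+k_1+1-s}{u+s-1}\quad(s\le k_2),
\]
respectively. These $k$ numbers satisfy
$\tilde f_1\ge f_1\ge\tilde f_2\ge f_2\ge\cdots$. The $m$-th number in this list is
$(y+\lfloor m^*/2\rfloor)/(u+\lfloor m/2\rfloor)$, where $m^*=k+1-m$. A product of
$\delta_i$ of them is at most the product of the first $\delta_i$. The box $(i,m)$
of $\delta$ contributes $(u+m)/(y+m^*)$. Hence
\[
R^\delta_{\alpha\beta}\le\prod_{(i,m)\in\delta}
\frac{u+m}{u+\lfloor m/2\rfloor}\cdot\frac{y+\lfloor m^*/2\rfloor}{y+m^*}.
\]

Put $x=m-\frac12$ and $g(s)=-\log(1-s/2)$. We have $u+x=n+c$ and
$|\lfloor m/2\rfloor-x/2|=\frac14$. Both $u+\lfloor m/2\rfloor$ and $u+x/2$ are at
least $(u+x)/2$. It follows that
\[
\Bigl|\log\frac{u+m}{u+\lfloor m/2\rfloor}-g\Bigl(\frac x{x+u}\Bigr)\Bigr|
\le\frac1{n+c}.
\]
The same estimate holds with $(u,m,x,n+c)$ replaced by $(y,m^*,k-x,k-c)$. So
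\begin{equation}\label{eq:step2}
\log R^\delta_{\alpha\beta}\le-\sum_{\delta}h(x,y)
+\sum_{\delta}\Bigl(\frac1{n+c}+\frac1{k-c}\Bigr),
\end{equation}
where the sums run over the boxes of $\delta$ and
\begin{equation}\label{eq:h}
h(x,y)=g\Bigl(\frac{k-x}{k-x+y}\Bigr)-g\Bigl(\frac x{x+n-y}\Bigr).
\end{equation}

\emph{Step 3: summation.} Let
\begin{equation}\label{eq:W}
W_N(\delta)=\sum_{(i,m)\in\delta}\frac N{N+m}.
\end{equation}
Put $N=\min(n,k)$, and put $W=W_N(\delta)$ if $n\le k$ and $W=W_N(\delta')$
otherwise. By Lemma~\ref{lem:energy} in the Appendix, the first sum in
\eqref{eq:step2} is at least $W/1000$ and the second is at most $CW\log N/N$.
Choose $N_0>4000$ so that $C\log N/N\le1/2000$ for $N\ge N_0$. For such $N$,
\eqref{eq:step1} and \eqref{eq:step2} give
$\sum_\mu M^2_{\kappa\mu}\le e^{-W/2000}$.

The weight $W_N$ increases with $N$. Since $\alpha,\beta\subset\delta$, we have
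$2W_N(\delta)\ge W_{N_0}(\alpha)+W_{N_0}(\beta)$, and likewise for the transposes.
So the required inequality holds with
\[
\Theta(\alpha)=e^{-W_{N_0}(\alpha)/4000}+e^{-W_{N_0}(\alpha')/4000}.
\]
Finally, $W_{N_0}$ is additive over rows. Hence
$\sum_\alpha\Theta(\alpha)=2\prod_{d\ge1}(1-q_d)^{-1}$, where
\[
q_d=\exp\Bigl(-\frac1{4000}\sum_{m\le d}\frac{N_0}{N_0+m}\Bigr)
=O\bigl(d^{-N_0/4000}\bigr).
\]
Each $q_d$ is less than $1$ and $\sum q_d<\infty$, so the product converges.
\end{proof}

\section{Limiting behavior of the joint law}\label{sec:limit}

Let $E_L$ be the part of the sum \eqref{eq:exact} with $|\mu|\le L$, that is, with
$|\kappa|\le2L$. By Proposition~\ref{prop:exact}, the part with $|\bar\mu|\le L$
equals $\sigma E_L$. For large $n$ and $k$ these parts have no common terms, and
Proposition~\ref{prop:tail} gives
\begin{equation}\label{eq:trunc}
\|D-(1+\sigma)E_L\|^2_{L^2(\QQ)}\le\epsilon_L^2:=
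2\sum_{|\alpha|+|\beta|>L}\Theta(\alpha)\Theta(\beta).
\end{equation}
The number $\epsilon_L$ does not depend on $n,k$ and tends to $0$ as $L\to\infty$.

\begin{proof}[Proof of Theorem~\ref{thm:density}]
Identify $\Phi_\kappa\Psi_\mu$ with $s_\kappa\otimes s_\mu$. This embeds $L^2(\QQ)$
isometrically in $\Lambda\otimes\Lambda$. By Lemma~\ref{lem:fixed}(1),
\[
E_L\to\sum_{|\kappa|\le2L}s_\kappa\otimes\pi s_\kappa
=\sum_{\deg\hat p_r\le2L}\hat p_r\otimes\pi\hat p_r,
\]
where the equality is a change of orthonormal basis. By \eqref{eq:pi} and
Lemma~\ref{lem:fixed}(2), $D_L(\xi,\eta)$ has the same limit. Together with
\eqref{eq:trunc} this proves \eqref{eq:L2}.

Lemma~\ref{lem:fixed}(2) shows that $\EE H_r(\xi)$ and $\EE H_r(\eta)$ tend to $0$
for $r\ne0$. By \eqref{eq:complement} we have $(-1)^{|\nu|}=\pm\Phi_{k^{2n}}$, so
$\EE[(-1)^{|\nu|}H_r(\xi)]=0$ for each $r$ once $n,k$ are large. Thus under $\QQ$
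the triple $(\sigma,\xi,\eta)$ converges in moments, and hence in
finite-dimensional distributions, to $(\sigma^\infty,\xi^\infty,\eta^\infty)$. For
fixed $L$ the law of $(1+\sigma)D_L(\xi,\eta)$ therefore converges in the
quadratic Wasserstein distance. Since $\sum\rho_j^2<\infty$, the product defining
$D^\infty$ converges in $L^2$, and $D^\infty$ is the $L^2$ limit of
$(1+\sigma^\infty)D_L(\xi^\infty,\eta^\infty)$. By \eqref{eq:L2} and the triangle
inequality, the law of $D$ converges to that of $D^\infty$ in the same distance.
This is the second assertion.

For the last assertion, parts (1) and (2) of Lemma~\ref{lem:fixed} give
\[
\EE_\PP[H_r(\xi)H_{r'}(\eta)]\to\langle\pi\hat p_r,\hat p_{r'}\rangle.
\]
The limit is $\prod_j\rho_j^{r'_j}$ if $r_{2j}=r'_j$ and $r_{2j-1}=0$ for all $j$,
and it is $0$ otherwise. These are the mixed Hermite moments of the stated
Gaussian family, so the method of moments applies.
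\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:info}]
By Theorem~\ref{thm:density}, $\EE_\QQ f(D)\to\EE f(D^\infty)$ for every
continuous $f$ of at most quadratic growth. For such $f$ the right side is the
limit of the same expectations for the partial products of $D^\infty$. For an
independent standard normal pair,
\[
\EE\mathcal M_\rho=1,\qquad\EE\mathcal M_\rho^2=\frac1{1-\rho^2},\qquad
\EE[\mathcal M_\rho\log_2\mathcal M_\rho]=-\tfrac12\log_2(1-\rho^2).
\]
The corresponding values for $1+\sigma^\infty$ are $1$, $2$ and $1$. The factors
are independent and $\rho_j^2=2^{1-2j}$. Taking $f(x)=x\log_2x$ and $f(x)=x^2$
gives the two limits.
\end{proof}

The next lemma says that a basis function is almost invisible in a window if one
of its excited states has little mass there.

\begin{lemma}\label{lem:window}
If the index set of $\mu$ contains some $m\ge n$, then for every set $I$
\[
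\EE\,\bigl|\EE[\Psi_\mu\mid\lambda|_I]\bigr|\le2\,\|1_I\psi_m\|_{\ell^2}.
\]
The same holds for $\Phi_\kappa$, $\nu|_I$ and $\varphi_m$ if the index set of
$\kappa$ contains $m\ge2n$.
\end{lemma}

\begin{proof}
The left side is the supremum of $\langle G_\mu,fG_\varnothing\rangle$ over
functions $f$ of $\lambda|_I$ with $|f|\le1$. In the exterior algebra of
$\ell^2\{1,\dots,n+k\}$, the vector $G_\mu$ is the wedge product of the $\psi_j$
over the index set of $\mu$. Extend $f$ by zero to the remaining subsets of $I$,
and let it act diagonally in the basis of particle configurations.

Let $\mathsf c(\phi)$ be the contraction with a vector $\phi$. It is linear in
$\phi$ and has norm $\|\phi\|$. The choice of $m$ gives
$\mathsf c(\psi_m)G_\varnothing=0$ and
$\mathsf c(\psi_m)^*\mathsf c(\psi_m)G_\mu=G_\mu$. Removing a particle outside $I$
does not change $f$, so $\mathsf c(1_{I^c}\psi_m)$ commutes with $f$. Therefore
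\[
\langle G_\mu,fG_\varnothing\rangle
=\langle\mathsf c(\psi_m)G_\mu,[\mathsf c(\psi_m),f]G_\varnothing\rangle
=\langle\mathsf c(\psi_m)G_\mu,[\mathsf c(1_I\psi_m),f]G_\varnothing\rangle
\le2\|1_I\psi_m\|.
\]
The proof for $\Phi_\kappa$ is identical.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
(1) Twice the total variation distance is the $L^1(\QQ)$ norm of
$\EE_\QQ[D\mid\nu,\lambda|_I]-1$. The only nonzero term of \eqref{eq:exact} with
$\mu=\varnothing$ is the constant $1$. Also $|M_{\kappa\mu}|\le1$ and
$\EE|\Phi_\kappa|\le1$. By \eqref{eq:trunc} the norm is at most
\[
\epsilon_L+C_L\sum_\mu\EE\,\bigl|\EE[\Psi_\mu\mid\lambda|_I]\bigr|,
\]
where $C_L$ depends only on $L$. The sum runs over the boundedly many $\mu$ with
$0<|\mu|\le L$ or $|\bar\mu|\le L$.

In the first case take $m=\mu_1+n-1$. In the second case the index set of $\mu$
contains all of $k+L,\dots,n+k-1$, and we take $m=\max(n,k)+L$. By \eqref{eq:sym},
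$|\psi_{k+L}|=|\psi_{n-1-L}|$. So in every case $m\ge n$ and
$|\psi_m|=|\psi_{n+s}|$ with $|s|\le L+1$. The limit law in
Lemma~\ref{lem:fixed}(3) is supported on $[0,1]$ and has a continuous
distribution function, so the distribution functions converge uniformly. The
assumption on $I$ then gives $\|1_I\psi_m\|\to0$. By Lemma~\ref{lem:window} the
upper limit of the norm is at most $\epsilon_L$. Now let $L\to\infty$.

(2) Exchange the roles of the diagrams. Take $m=\kappa_1+2n-1$ if
$0<|\kappa|\le2L$, and $m=\max(2n,k)+2L$ if $|\bar\kappa|\le2L$. Use
$|\varphi_{k+2L}|=|\varphi_{2n-1-2L}|$.

(3) Let $I_\epsilon=[2(1-\epsilon)\sqrt{nk},\infty)$. The law $G_\varnothing^2$ is
determinantal with the projection kernel $\sum_{m<n}\psi_m(a)\psi_m(a')$. So the
number of particles in $I_\epsilon$ has mean
$\sum_{m<n}\|1_{I_\epsilon}\psi_m\|^2$, and its variance is at most its mean. For
fixed $\epsilon>0$, the terms with $m=n-1,n-2,\dots$ all have the same positive
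limit by Lemma~\ref{lem:fixed}(3). Hence the mean tends to infinity. This remains
true if $\epsilon\to0$ slowly enough. Then $I_\epsilon$ satisfies the assumption
of part (1), and with probability tending to $1$ it contains at least $s$
particles. On that event $\lambda|_{I_\epsilon}$ determines
$\lambda_1,\dots,\lambda_s$. For the rows of $\nu$, use part (2) and the window
$[(1-\epsilon)\sqrt{2nk},\infty)$.
\end{proof}

\begin{remark}\label{rem:sharp}
Part (1) fails for every window $I=2\sqrt{nk}\,[b,b']$ with fixed $0\le b<b'\le1$.
To see this, take a smooth $f\ge0$, not identically zero, supported in a compact
subinterval of $(b,b')$ on which $T_2$ does not vanish. Let $S$ be the centered
sum of the values $f(a_i/2\sqrt{nk})$. For a projection kernel $\mathcal K$, the
variance of $\sum_i\phi(a_i)$ is
$\frac12\sum_{a,a'}(\phi(a)-\phi(a'))^2\mathcal K(a,a')^2$. Since $f$ is a
Lipschitz function of $T_2$ on the positive half-line,
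$\EE S^2\le C\,\EE\eta_1^2=O(1)$.

By Lemma~\ref{lem:fixed}, $\EE_\PP[\xi_2\mid\lambda]=\rho_1\Psi_{(1)}+o(1)$ in
$L^2$. Hence
\[
\EE_\PP[S\xi_2]=\rho_1\sum_af\Bigl(\frac a{2\sqrt{nk}}\Bigr)
\psi_n(a)\psi_{n-1}(a)+o(1)
\to\frac{\rho_1}{\pi}\int_0^\pi f(|\cos\theta|)\cos2\theta\,d\theta\ne0.
\]
The limit of the sum holds for even polynomials by the convergence of $J$, and it
extends to $f$ by polynomial approximation and Lemma~\ref{lem:fixed}(3). On the
other hand $\EE_\QQ[S\xi_2]=0$. By H\"older's inequality $S\xi_2$ is bounded in
$L^{4/3}$ under both measures. So the total variation distance stays away from
zero.
\end{remark}

\section{Conclusion and future work}

We have determined the asymptotic dependence between the dual RSK shape and the
Proctor shape of one uniform zero-one matrix. It consists of a common parity and
of the correlations $2^{1/2-j}$ between matching Chebyshev modes. The limit shapes
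depend on $n/k$, but these correlations do not. They come from the substitution
$z\mapsto(z,z^{-1})$, which the Cayley transform turns into $t\mapsto(t,-t)$.

We leave the following questions open.
\begin{enumerate}
\item \textbf{Biased entries.} If the entries of $X$ equal $1$ with probability
$p\ne\frac12$, then \eqref{eq:joint} only acquires a factor depending on $|\nu|$.
The corresponding change of variables is no longer odd under $z\mapsto z^{-1}$.
Does the mutual information stay bounded?
\item \textbf{Orthogonal groups.} Is there an analogous limit for the insertion
algorithms attached to the orthogonal skew Howe dualities?
\item \textbf{Rate of convergence.} The constants in Proposition~\ref{prop:tail}
are far from optimal. What is the first correction in Theorem~\ref{thm:info}, and
how does it depend on $n/k$?
\end{enumerate}

\section{Appendix}

Here we prove the inequality used in Proposition~\ref{prop:tail}. We identify the
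box $(i,m)$ with its center $(x,y)=(m-\frac12,i-\frac12)$.

\begin{lemma}\label{lem:energy}
Let $h$ be given by \eqref{eq:h}, where $g$ is any differentiable function on
$[0,1]$ with $g'\ge\frac12$, and let $W_N$ be given by \eqref{eq:W}. Let
$\delta\subset k^n$ and $|\delta|\le nk/2$. If $16\le n\le k$, then
\[
\sum_\delta h\ge\frac{W_n(\delta)}{1000},\qquad
\sum_\delta\Bigl(\frac1{n+c}+\frac1{k-c}\Bigr)\le C\,\frac{\log n}n\,W_n(\delta),
\]
where $C$ is an absolute constant. If $16\le k\le n$, the same bounds hold with
$W_k(\delta')$ in place of $W_n(\delta)$ and $\frac{\log k}k$ in place of
$\frac{\log n}n$.
\end{lemma}

\begin{proof}
Transposing the rectangle and replacing $g(s)$ by $-g(1-s)$ preserves both left
sides. So we may assume $n\le k$. Write $\omega=n/(n+m)$ for the weight of a box.

The function $h$ decreases in each variable, and $h(k-x,n-y)=-h(x,y)$. Group the
boxes into orbits of the reflections $x\mapsto k-x$ and $y\mapsto n-y$. For a box
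$b=(x,y)$ with $x\le k/2$ and $y\le n/2$, let $e(b)$ be the sum of $h$ over the
boxes of its orbit that lie in $\delta$. Put
\[
h_1=h(x,y)-h(k-x,y)\ge0,\qquad h_2=h(x,y)-h(x,n-y)\ge0.
\]
Then $h(b)=(h_1+h_2)/2$. Since $\delta$ is a Young diagram, an orbit with four
elements allows only the following cases:
\[
\begin{array}{l|c}
\text{part of the orbit in }\delta&e(b)\\\hline
\text{none or all}&0\\
b\text{ alone, or all except }(k-x,n-y)&(h_1+h_2)/2\\
b\text{ and }(x,n-y)&h_1\\
b\text{ and }(k-x,y)&h_2
\end{array}
\]
For a smaller orbit, $e(b)$ is $0$ or $h(b)$. Thus $e(b)\ge0$ always.

Let $\Gamma$ be the set of boxes with $x\le k/4$ and $y\le n/4$. For $b\in\Gamma$
the box $(k-x,n-y)$ is not in $\delta$, since otherwise $|\delta|\ge9nk/16$. Both
terms of \eqref{eq:h} are monotone. Keeping only the second one and writing
$u=n-y$, we find for $b\in\Gamma$
\[
h_1\ge\frac12\,\frac{u(k-2x)}{(u+x)(u+k-x)}\ge\frac3{32}\,\omega,\qquad
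h_2\ge\frac12\,\frac{x(n-2y)}{(x+y)(x+u)}\ge\frac14\,\frac x{x+y}\,\omega.
\]
In particular $h_2\ge\omega/20$ when $x\ge n/16$.

Consider one row of $\Gamma$. Suppose first that $(k-x,y)\notin\delta$ for all its
boxes. Then $e(b)\ge h_1/2\ge\omega/40$ for each of its boxes that lies in
$\delta$. In the opposite case the whole row of $\Gamma$ lies in $\delta$, and
$e(b)\ge\min(h_1,h_2)\ge\omega/20$ when $x\ge n/16$. These boxes carry at least
half of the weight of the row. Indeed, their weight is at least
$\frac34(\frac{3n}{16}-1)$, the other boxes have weight at most
$\frac n{16}+\frac12$, and $n\ge16$. Summing over the rows, we get
\[
\sum_\delta h\ge\frac1{40}\sum_{\delta\cap\Gamma}\omega.
\]
The function $\omega1_\delta$ is nonincreasing in both coordinates, and $\Gamma$
occupies at least the first fifth of the rows and of the columns. Hence
$\sum_{\delta\cap\Gamma}\omega\ge W_n(\delta)/25$, which proves the first bound.

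For the second bound, let column $m$ of $\delta$ have $d$ boxes. The numbers
$1/(n+m-i)$ increase with $i$, so
\[
\sum_{i\le d}\frac1{n+m-i}\le\frac dn\sum_{j=m}^{m+n-1}\frac1j
\le\frac dn\min\Bigl(1+\log n,\frac nm\Bigr)
\le\frac{2(1+\log n)}n\cdot\frac{dn}{n+m}.
\]
Summing over the columns takes care of $1/(n+c)$. Now let row $i$ of $\delta$ have
$d$ boxes. By monotonicity in $m$,
\[
\sum_{m\le d}\frac1{k-m+i}\le\frac dk(1+\log k),\qquad
\sum_{m\le d}\frac n{n+m}\ge\frac dk\,n\log\Bigl(1+\frac k{2n}\Bigr).
\]
We have $\log k\le\log(2n)+\log(1+\frac k{2n})$ and
$\log(1+\frac k{2n})\ge\log\frac32$. So the ratio of the first sum to the second is
$O(\log n/n)$, uniformly in $k\ge n$. Summing over the rows completes the proof.
\end{proof}

\end{document}
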